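# When the Norm-Equivalence Constant Grows with the Batch: Sharp Batch Size Laws for Sign and Spectral Optimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The batch size rule of Islamov et al. (2026) for stochastic conditional gradient (SCG) methods contains a norm-equivalence constant $\rho$. It is fixed in their theory, but in their experiments it is measured on the gradient noise and grows with the batch. We determine the scaling laws that hold for the measured quantity in sign and spectral geometry. Up to an absolute factor, it cannot decrease, and we characterize its possible growth curves. For every such curve, their rule gives the critical batch size and the optimal error among all randomized first-order methods, up to a logarithm, even for convex losses. If $\rho$ grows with exponent $\delta$, then with $T$ tokens the optimal error is $T^{-(1-2\delta)/(3-2\delta)}$, attained at batch size $T^{2/(3-2\delta)}$. In particular, a bounded measured $\rho$ gives the convex minimax rate $T^{-1/3}$. However, the predicted plateau below the critical batch size can disappear. We construct one convex problem on which small batches are polynomially worse for every momentum, stepsize and radius, and we determine its tuned error at every batch size up to logarithms.

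## 1 Introduction

A training run with token budget $T$, batch size $B$ and sequence length $S$ spends $b=BS$ tokens on each of about $T/b$ updates. Islamov et al. (2026) study the choice of $b$ for SCG, which includes Scion (Pethick et al., 2025) and idealized Muon with weight decay (Jordan et al., 2024). Under $L$-smoothness, a $\mu$-Kurdyka–Łojasiewicz ($\mu$-KL) condition and per-token variance $\sigma_\star^2$, they bound the error by

$$
\tilde{\mathcal O}\left(\max\left\{\frac{Lb}{\mu^2T},\ \Big(\frac{L\rho^2\sigma_\star^2}{\mu^4T}\Big)^{1/3},\ \frac{\rho\sigma_\star}{\mu(T^2b)^{1/6}}\right\}\right). \tag{1}
$$

The middle term is a plateau in $b$. Its right end is their batch–sequence–token (BST) rule,

$$
b=(T\mu\rho\sigma_\star/L)^{2/3}. \tag{2}
$$

In (1), $\rho$ is the largest ratio of the dual norm to the Euclidean norm over all vectors. To use (2), the authors instead measure this ratio on the minibatch noise. It rises from 48.9 to 57.9 as $B$ goes from 256 to 4096. They fit a power law with exponent $0.1$ and insert it into (2).

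The bound does not justify this step. If a growing $\rho(b)$ is inserted into (1), the plateau tilts toward small batches, and the argument for (2) is lost. We therefore ask: *what are the error and the best batch size when $\rho$ is the quantity that is actually measured?*

We make three contributions.

- **The possible growth laws.** In Scion's norms, $\rho(b)$ is nondecreasing and $\rho(b)/\sqrt b$ is nonincreasing, up to an absolute factor. Every such curve can be produced by rare tokens (Proposition 1).

- **Optimality of the BST rule on convex losses.** Read (2) as an equation for $b$, with $\rho=\rho(b)$. SCG at this batch size is optimal up to a logarithm among all randomized first-order methods (Theorems 1 and 2). The lower bound is convex, although convex problems in Euclidean geometry admit the faster rate $T^{-1/2}$.

- **A small-batch penalty that tuning cannot remove.** Momentum replaces batch size only while the noise stays nearly unchanged along the trajectory. We find the resulting error at every batch size, and show that a single problem attains it for all batch sizes at once (Theorem 3).

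## 2 Related Works

**Upper bounds for SCG.** The rate $T^{-1/3}$ is known for convex losses with large batches (Hazan and Luo, 2016) or momentum (Mokhtari et al., 2020), and for star-convex losses in general norms (Kovalev, 2025). Our upper bound follows these analyses and that of Islamov et al., with a different estimate of the momentum noise. Our main results are the lower bounds.

**Noise in the dual norm.** Naganuma et al. (2026) choose batch sizes from dual-norm noise scales. Hübler et al. (2026) and Zhang and Lin (2026) study stationarity under heavy-tailed noise in matrix geometry. Closest to our question, Shulgin et al. (2026) insert a noise law $b^{-q}$ into an upper bound, and observe that $q<1/2$ then favors the smallest batch. When this law describes the noise of averages of independent tokens, Theorem 2 shows that no algorithm can realize that gain in the worst case.

**Lower bounds.** Masiha et al. (2026) prove that $T^{-1/3}$ is optimal in Euclidean geometry under a sublevel KL condition. Their bound cannot extend to convex losses in that geometry, where the rate is $T^{-1/2}$ (Lan, 2012).

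For noiseless convex problems on the cube and the spectral ball, Guzmán and Nemirovski (2015) prove a lower bound of order $1/(K\log K)$ after $K$ steps. Diakonikolas and Guzmán (2020) treat randomized parallel methods. We use their scheme of smoothing a maximum of hidden linear forms, with a one-sided smoothing that removes the logarithm. Revealing information only on rare samples follows Arjevani et al. (2023). Misleading a sign method with skewed noise follows Karimireddy et al. (2019).

## 3 Problem Formulation and Assumptions

We minimize $f$ over a finite-dimensional space with norm $\|\cdot\|$ and dual norm $\|\cdot\|_*$, and write $f^\star=\min f$.

- *Sign geometry* is $\ell_\infty^d$, with dual $\ell_1^d$.
- *Spectral geometry* is the operator norm on $d\times d$ matrices, with the nuclear norm as dual.
- A *Scion norm* is a maximum over layers of positive multiples of such norms.

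A token $\xi$ gives an unbiased gradient $g(x;\xi)=\nabla f(x)+e(x;\xi)$. Tokens are independent, and each is used once. Let $\bar e_n(x)$ be the average of $e(x;\xi)$ over $n$ tokens.

> **Algorithm 1 (SCG).** Input: $\alpha,\beta\in(0,1]$, $\eta>0$ and $b\le T$. Set $x_0=m_0=0$ and $K=\lfloor T/b\rfloor$. For $k=0,\dots,K-1$:
>
> 1. let $g_k$ be the average of $g(x_k;\xi)$ over $b$ fresh tokens;
> 2. $m_{k+1}=(1-\alpha)m_k+\alpha g_k$;
> 3. $v_{k+1}\in\arg\min_{\|v\|\le1}\langle m_{k+1},v\rangle$;
> 4. $x_{k+1}=(1-\beta)x_k+\beta\eta v_{k+1}$.

Ties in step 3 go to the solution of least Euclidean norm. This is the usual convention $\operatorname{sign}(0)=0$.

**Assumption 1.** For all $x,x'$,
$$\|\nabla f(x)-\nabla f(x')\|_*\le L\|x-x'\|. \tag{A1}$$

Call a positive sequence $\nu$ *admissible* if $\nu(n)$ is nonincreasing and $\sqrt n\,\nu(n)$ is nondecreasing. Proposition 1 shows that this costs no generality.

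**Assumption 2.** For an admissible $\nu$ and all $x,n$,
$$\mathbb E\|\bar e_n(x)\|_*\le\nu(n)=:\frac{\rho(n)\,\sigma_\star}{\sqrt n}. \tag{A2}$$

This is what the measurement of Islamov et al. supplies. If the per-token variance is at most $\sigma_\star^2$, and $\|\bar e_n\|_*/\|\bar e_n\|_2$ has root mean square at most $\rho(n)$, then Cauchy–Schwarz gives (A2).

**Assumption 3.** For some $M\in[2L,\infty]$ and all $x\ne x'$,
$$\mathbb E\|e(x;\xi)-e(x';\xi)\|_*\le M\|x-x'\|. \tag{A3}$$

The value $M=\infty$ imposes nothing, as in Islamov et al. If per-token gradients are $\bar L$-Lipschitz on average, with $\bar L\ge L$, one may take $M=2\bar L$.

**Assumption 4.** For some $R>0$, every iterate satisfies
$$\langle\nabla f(x),x\rangle+\eta\|\nabla f(x)\|_*\ge\frac\eta R\,(f(x)-f^\star). \tag{A4}$$

This covers two cases.

- If $f$ is convex with a minimizer of norm at most $R$, then (A4) holds with $\eta=R$.
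- If the $\mu$-KL inequality $\|\nabla f\|_*\ge\mu(f-f^\star)$ holds at the iterates and $\beta K\le1/2$, then $\|x_k\|\le\eta/2$, and (A4) holds with $R=2/\mu$.

We do not impose $\mu$-KL globally, since together with (A1) that forces $f$ to be constant (Masiha et al., 2026).

Let $\mathcal P$ be the class of problems satisfying (A1)–(A3) in which $f$ is convex and has a minimizer of norm at most $R$. Our lower bounds use only $\mathcal P$.

## 4 Theoretical Analysis

All proofs are in the appendix. We first describe the curves that a measurement can return. Let $\nu_0(n)=\sup_x\mathbb E\|\bar e_n(x)\|_*$.

**Proposition 1.** There is an absolute constant $C$ with the following properties.

1. For every Scion norm and every noise with $0<\nu_0(1)<\infty$, some admissible $\nu$ satisfies $\nu_0\le\nu\le C\nu_0$.
2. For every admissible $\nu$ and every $T$, some noise in sign geometry satisfies $\nu(n)/C\le\nu_0(n)\le C\nu(n)$ for all $n\le T$. The same holds in spectral geometry.

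Thus the possible power laws $\rho(n)\asymp n^\delta$ are exactly those with $0\le\delta\le1/2$. For example, one-hot gradients with Zipf frequencies $p_i\propto i^{-a}$ on $V$ words, $1<a<2$, give $\delta=1/a-1/2$ for $n\le V^a$.

The remaining results involve two batch sizes, $n_M\le n_L$, defined by
$$n_A=\min\{n\ge1:\ \nu(n)\le ARn/T\}.$$
Up to rounding, $n_L$ solves $n=(T\rho(n)\sigma_\star/(LR))^{2/3}$. This is (2) with the measured $\rho$ and $\mu=1/R$. Define

$$
\varepsilon(b)=\frac{LR^2b}{T}+R\,\nu\big(\max\{b,n_M\}\big). \tag{3}
$$

**Theorem 1.** Let (A1)–(A4) hold in any norm. Let $\ell\ge1$ and $w=\lceil n_M/b\rceil$. Suppose that $\beta\eta=\ell R/K$ and $\ell/K\le\alpha\le1/w$. Then

$$
\mathbb E f(x_K)-f^\star\le e^{-\ell}\big(f(0)-f^\star+2\ell R\|\nabla f(0)\|_*\big)+\frac{4\ell LR^2}{\alpha K}+16\,\ell R\,\nu(\max\{b,n_M\}).
$$

In particular, for each $b$ and $T\ge3$, one choice of $(\alpha,\beta,\eta)$ has error $\mathcal O(\log T)\min\{\varepsilon(b),LR^2\}$ on all of $\mathcal P$.

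For $b\ge n_L$ we have $\varepsilon(b)\le2LR^2b/T$. To compare this with other methods, consider any randomized algorithm that uses at most $T$ tokens in at most $K\le T$ rounds. In each round it chooses any number of query points, equal or distinct, and receives one fresh stochastic gradient per query. Its output is arbitrary.

**Theorem 2.** Fix $L,M,R,T,K$ and an admissible $\nu$. In sign or spectral geometry of sufficiently large dimension, for every such algorithm there is a problem in $\mathcal P$ on which its output $\hat x$ satisfies

$$
\mathbb E f(\hat x)-f^\star\ge2^{-14}\,LR^2\min\Big\{1,\ \max\Big\{\frac1K,\frac{n_L}{T}\Big\}\Big\}.
$$

It suffices to take $d=\tilde{\mathcal O}(\min\{K,\lceil T/n_L\rceil\}^3)$.

So about $T/n_L$ rounds are necessary for the optimal error, and more rounds do not help. For SCG, they can do harm.

**Theorem 3.** Fix $L,M,R,T$ and an admissible $\nu$. In sign or spectral geometry with $d=\mathcal O(T\log(2T))$, there is a single problem in $\mathcal P$ with the following property. For every $b\le T$, all $\alpha,\beta\in(0,1]$ and every $\eta>0$, Algorithm 1 satisfies

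$$
\mathbb E f(x_K)-f^\star\ge\frac{2^{-22}}{\log_2^2(2T)}\,\min\{\varepsilon(b),LR^2\}.
$$

For $\alpha\ge1/K$, the bound also holds with the initialization $m_0=g_0$ of Islamov et al.

**Corollary 1 (BST rule with measured $\rho$).** Let $\rho(n)=\rho_1n^\delta$ with $0\le\delta<1/2$, and fix all parameters except $T$ and the dimension. In sign and spectral geometry, the minimax error on $\mathcal P$ and the critical batch size are, up to logarithms,

$$
\boxed{\ \varepsilon^\star\asymp T^{-\frac{1-2\delta}{3-2\delta}},\qquad BS\asymp\Big(\frac{\rho_1\sigma_\star T}{LR}\Big)^{\frac2{3-2\delta}}.\ }
$$

SCG attains them with $\beta=\log T/K$ and any constant $\alpha\in(0,1]$.

When $1<n_M\le n_L\le T$, the tuned error (3) has three regimes.

1. For $b\le n_M$, momentum compensates for the batch size and the error is flat. In the setting of Corollary 1, it exceeds the optimum by a factor of order $(M/L)^{(1-2\delta)/(3-2\delta)}$.
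2. For $n_M\le b\le n_L$, the error is of order $R\nu(b)$, and larger batches reduce it.
3. For $b\ge n_L$, there are too few steps, and the error grows linearly in $b$.

If $M\asymp L$, the first regime is a plateau at the optimal level. If $M=\infty$, the first regime is absent. In the setting of Corollary 1, the curve is then V-shaped, with its minimum at the BST batch size.

**Remark 1.** Take $\delta=0$, $M=\infty$ and $b=T^{1/3}$. Inserting the measured $\rho$ into (1) predicts error $T^{-1/3}$, whereas the tuned error is $T^{-1/6}$. This does not contradict (1) with its worst-case $\rho$. The proof of (1) applies norm equivalence to a sum of errors from *different* iterates, while the measurement concerns one iterate. In $\ell_1$ or the nuclear norm, errors on disjoint supports do not cancel at all.

**Remark 2.** The hard problems can also meet any prescribed positive bound on the Euclidean variance. Replace each coordinate by the mean of many copies. This preserves (A1)–(A3) and both lower bounds, and divides the variance by the number of copies.

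## 5 Strategies for Hyperparameter Choice

**Increasing the token budget.** Given a tuned batch $b_0$ at budget $T_0$, the theory prescribes the solution $b_1$ of
$$\frac{b_1}{b_0}=\Big(\frac{T_1}{T_0}\cdot\frac{\rho(b_1)}{\rho(b_0)}\Big)^{2/3}.$$
This is the transfer rule that Islamov et al. use in practice. For their fitted $\delta=0.1$, it gives $BS\asymp T^{5/7}$ and worst-case error $T^{-2/7}$. These exponents apply while the power law lasts. In a fixed model, $\rho(n)$ is bounded by the worst-case constant and must eventually level off.

**Trading batch size for momentum.** When the noise does not depend on $x$, the momentum noise is controlled by $\nu(b/\alpha)$ (Lemma B.1). Thus $\rho$ should be measured on as many tokens as the momentum window contains. To detect a small-batch penalty, one can compare the dual norm of errors averaged over consecutive iterates with that of equally many errors at one iterate.

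## 6 Conclusion

With the measured norm-equivalence constant, the BST rule gives the minimax critical batch size for every possible growth curve, even on convex losses. The plateau below that batch size requires the noise to change slowly along the trajectory. Without that property, tuned SCG can be optimal only near the BST batch size.

## Limitations and Future Work

The results are worst-case and high-dimensional, and we report no experiments. The hard problems use rare tokens, and we do not know whether Theorem 2 with $\delta=0$ holds for Gaussian noise. Theorem 2 does not cover reuse of tokens, and Theorem 3 does not cover time-varying parameters.

## References

- Arjevani, Carmon, Duchi, Foster, Srebro, Woodworth (2023). Lower bounds for non-convex stochastic optimization. *Math. Program.*
- Diakonikolas, Guzmán (2020). Lower bounds for parallel and randomized convex optimization. *JMLR*.
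- Guzmán, Nemirovski (2015). On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity*.
- Hazan, Luo (2016). Variance-reduced and projection-free stochastic optimization. *ICML*.
- Hübler, Pethick, Sra (2026). Free heavy-tailed lunch for Muon. arXiv:2606.14560.
- Islamov, Machacek, Lucchi, Silveti-Falls, Gorbunov, Cevher (2026). On the role of batch size in stochastic conditional gradient methods. arXiv:2603.21191.
- Jordan et al. (2024). Muon: an optimizer for hidden layers in neural networks.
- Karimireddy, Rebjock, Stich, Jaggi (2019). Error feedback fixes SignSGD and other gradient compression schemes. *ICML*.
- Kovalev (2025). Understanding gradient orthogonalization for deep learning via non-Euclidean trust-region optimization. arXiv:2503.12645.
- Lan (2012). An optimal method for stochastic composite optimization. *Math. Program.*
- Masiha, Kiyavash, Thiran (2026). Sharp first-order lower bounds under α-Polyak–Łojasiewicz conditions. arXiv:2606.28278.
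- Mokhtari, Hassani, Karbasi (2020). Stochastic conditional gradient methods: from convex minimization to submodular maximization. *JMLR*.
- Naganuma et al. (2026). Adaptive batch sizes using non-Euclidean gradient noise scales for stochastic sign and spectral descent. arXiv:2602.03001.
- Pethick et al. (2025). Training deep learning models with norm-constrained LMOs. *ICML*.
- Shulgin et al. (2026). Deriving hyperparameter scaling laws via modern optimization theory. arXiv:2603.15958.
- Tomczak-Jaegermann (1974). The moduli of smoothness and convexity and the Rademacher averages of trace classes $S_p$. *Studia Math.*
- Zhang, Lin (2026). Tight complexity of Muon under heavy-tailed noise. arXiv:2605.18528.

# Appendix

All constructions are given in sign geometry. To transfer one to spectral geometry, use $X\mapsto f(\operatorname{diag}X)$ with diagonal stochastic gradients. We have $\|\operatorname{diag}X\|_\infty\le\|X\|_{\rm op}$, and the nuclear norm of a diagonal matrix is its $\ell_1$ norm. Hence membership in $\mathcal P$ is preserved. Queries matter only through their diagonals, and Algorithm 1 stays diagonal and performs the sign updates.

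## A Noise Curves

**Lemma A.1.** Let $\xi\sim\mathrm{Bernoulli}(1/N)$ for an integer $N\ge1$, and let $\bar\xi_n$ be the mean of $n$ independent copies. Then
$$\tfrac14\min\{1,\sqrt{N/n}\}\le\mathbb E|N\bar\xi_n-1|\le2\min\{1,\sqrt{N/n}\},$$
where the lower bound requires $N\ge2$. Consequently, the noise $\pm(N\xi-1)a(x)$ satisfies (A2) and (A3) whenever $\|a(x)\|_*\le\nu(N)/2$ for all $x$ and $a$ is $(M/2)$-Lipschitz.

*Proof.* The upper bounds follow from the triangle inequality and from the variance.

The centered binomial $X=n\bar\xi_n-n/N$ has variance $u\ge n/(2N)$ and satisfies $\mathbb EX^4\le u+3u^2$. Hölder's inequality gives
$$\mathbb E|X|\ge u^{3/2}(\mathbb EX^4)^{-1/2}\ge\tfrac12\min\{u,\sqrt u\},$$
which yields the lower bound.

Finally, admissibility gives $\nu(N)\min\{1,\sqrt{N/n}\}\le\nu(n)$, and hence (A2). The bound $\mathbb E|N\xi-1|\le2$ gives (A3). ∎

*Proof of Proposition 1.* **Part 1.** The nuclear norm has cotype 2 (Tomczak-Jaegermann, 1974). Combined with Kahane's inequality, this gives an absolute constant $C_0$ such that, for all matrices $Y_i$ and independent random signs $\epsilon_i$,
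$$\Big(\sum_i\|Y_i\|_*^2\Big)^{1/2}\le C_0\,\mathbb E\Big\|\sum_i\epsilon_iY_i\Big\|_*.$$
The dual of a Scion norm embeds isometrically into a nuclear norm by block-diagonal matrices, so it satisfies the same inequality.

Fix $x$ and $m\le n$. Let $k=\lfloor n/m\rfloor\ge n/(2m)$, and let $Y_1,\dots,Y_k$ be independent copies of $m\bar e_m(x)$. Then

$$
n\,\mathbb E\|\bar e_n\|_*\overset{(a)}\ge\mathbb E\Big\|\sum_iY_i\Big\|_*\overset{(b)}\ge\frac12\mathbb E\Big\|\sum_i\epsilon_iY_i\Big\|_*\overset{(c)}\ge\frac{\sqrt k\,m}{2C_0}\,\mathbb E\|\bar e_m\|_*,
$$

where (a) is Jensen's inequality, (b) is symmetrization, and (c) uses cotype and Cauchy–Schwarz. Hence $\sqrt m\,\nu_0(m)\le2\sqrt2\,C_0\sqrt n\,\nu_0(n)$.

The sequence $\nu_0$ is nonincreasing, because a mean of $n+1$ terms is the average of its leave-one-out means. Therefore $\nu(n)=\max_{m\le n}\sqrt{m/n}\,\nu_0(m)$ is admissible and satisfies the claim.

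**Part 2.** The function $G(t)=\min_{m\le T}\nu(m)(1+t\sqrt m)$ is positive, concave and nondecreasing on $t\ge0$. Admissibility gives $\nu(n)\le G(n^{-1/2})\le2\nu(n)$ for $n\le T$.

Interpolate linearly between the origin and the points $(n^{-1/2},G(n^{-1/2}))$, $n\le T$, and extend constantly beyond $t=1$. The result is concave and nondecreasing, so it equals $\sum_{m\le T}c_m\min\{1,t\sqrt m\}$ for some $c_m\ge0$. Give coordinate $m$ the noise $c_m(2m\xi_m-1)$, with $\xi_m\sim\mathrm{Bernoulli}(1/(2m))$. Lemma A.1 gives $\nu(n)/4\le\nu_0(n)\le4\sqrt2\,\nu(n)$. ∎

For the Zipf example, the same moment estimate gives $\nu_0(n)\asymp\sum_i\min\{p_i,\sqrt{p_i/n}\}$. Splitting the sum at $i=n^{1/a}$ yields $\nu_0(n)\asymp n^{1/a-1}$, with constants depending on $a$.

## B Convergence Proof for SCG

Write $\lambda=1-\alpha$ and $e_t=g_t-\nabla f(x_t)$. The iterates lie in the ball of radius $\eta$, so each step has length at most $\gamma=2\beta\eta$. We read $M(w-1)$ as zero when $w=1$.

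**Lemma B.1.** For every positive integer $w\le1/\alpha$,
$$\mathbb E\|m_{k+1}-\nabla f(x_k)\|_*\le\lambda^{k+1}\|\nabla f(0)\|_*+L\gamma\Big(\frac1\alpha-1\Big)+2\nu(wb)+M\gamma(w-1).$$
If the noise does not depend on $x$, the last term can be omitted.

*Proof.* Unrolling the momentum gives

$$
m_{k+1}-\nabla f(x_k)=-\lambda^{k+1}\nabla f(0)+\sum_{t<k}\lambda^{k-t}\big(\nabla f(x_t)-\nabla f(x_{t+1})\big)+\alpha\sum_{t\le k}\lambda^{k-t}e_t.
$$

By (A1), the first two terms give the first two terms of the bound.

For the last sum, split $\{0,\dots,k\}$ into blocks of $w$ steps, counting backward from $k$. The earliest block may be shorter. In a block that starts at step $s$, replace each $e_t$ by the error $e_t'$ of the same tokens at $x_s$. The weights sum to at most one, so by (A3) the total cost is at most $M\gamma(w-1)$. The cost is zero if the noise does not depend on $x$.

Given $x_s$, the $e'_t$ in a block are independent and centered. The function $a\mapsto\mathbb E\|\sum_ta_te'_t\|_*$ is convex, so its maximum over $a_t\in[0,1]$ is attained at a vertex. By Jensen's inequality and (A2), its value at any vertex is at most $w\nu(wb)$.

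Block $j=0,1,\dots$ has weights at most $\alpha\lambda^{jw}$. All blocks together therefore contribute at most
$$\frac{\alpha w}{1-e^{-\alpha w}}\,\nu(wb)\le2\nu(wb).\qquad∎$$

*Proof of Theorem 1.* Let $\Delta_k=f(x_k)-f^\star$ and $E_k=\|m_{k+1}-\nabla f(x_k)\|_*$. Then

$$
\begin{aligned}
\Delta_{k+1}&\overset{(a)}\le\Delta_k+\beta\langle\nabla f(x_k),\eta v_{k+1}-x_k\rangle+L\gamma^2/2\\
&\overset{(b)}\le\Delta_k-\beta\big(\langle\nabla f(x_k),x_k\rangle+\eta\|\nabla f(x_k)\|_*\big)+\gamma E_k+L\gamma^2/2\\
&\overset{(c)}\le(1-\ell/K)\Delta_k+\gamma E_k+L\gamma^2/2,
\end{aligned}
$$

where (a) uses (A1), (b) uses the optimality of $v_{k+1}$, and (c) uses (A4). Apply Lemma B.1 and unroll, using $\gamma=2\ell R/K$ and $\lambda\le1-\ell/K$:

$$
\mathbb E\Delta_K\le e^{-\ell}\big(\Delta_0+2\ell R\|\nabla f(0)\|_*\big)+\frac{4\ell LR^2}{\alpha K}+4R\nu(wb)+\frac{4\ell MR^2(w-1)}K.
$$

Put $\bar\nu=\nu(\max\{b,n_M\})$, so that $\nu(wb)\le\bar\nu$. If $w\ge2$, then $b\le(w-1)b\le n_M-1$. Since $K\ge T/(2b)$, the definition of $n_M$ gives

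$$
\frac{MR(w-1)}K\le\frac{2MR(n_M-1)}T<2\nu(n_M-1)\le2\sqrt2\,\bar\nu. \tag{4}
$$

As $4+8\sqrt2<16$, the first claim follows.

On $\mathcal P$ we have $\Delta_0\le LR^2/2$ and $\|\nabla f(0)\|_*\le LR$. Moreover, (4) and $M\ge2L$ give $LR^2w/K\le2\varepsilon(b)$. Take $\ell=\log T$.

- If $2\ell\varepsilon(b)\le LR^2$, then $w\le K/\ell$. The choice $\eta=R$, $\beta=\ell/K$, $\alpha=1/w$ has error $\mathcal O(\ell\varepsilon(b))$.
- Otherwise, take $\eta=R/4$. By smoothness the error is at most $\frac L2(5R/4)^2\le LR^2$. ∎

## C Lower Bound for All Algorithms

Let $\psi(t)=0$ for $t\le0$, and $\psi(t)=t-2+(t+2)e^{-t}$ for $t\ge0$. Then $\psi$ is convex and $C^2$, and

$$(t-2)_+\le\psi(t)\le t_+,\qquad0\le\psi'\le1,\qquad\psi''\le1-\psi'.$$

The last inequality will prevent curvature from accumulating along a chain.

Fix integers $J,D\ge1$, and set $d=JD$, $\tau=1/(6J+12)$ and $\Lambda=3+2\log(2d)$. Define
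$$\Phi(a,a')=a+\tau\psi\Big(\frac{a'-a}\tau-1\Big).$$
This function is convex and nondecreasing in each argument, and

$$\max\{a,a'-3\tau\}\le\Phi(a,a')\le\max\{a,a'\}. \tag{5}$$

Split $x\in\mathbb R^d$ and $s\in\{\pm1\}^d$ into blocks $x^j$ and $s^j$ of length $D$. Put

$$
A_{-1}=-1,\qquad A_0(x)=2\log\sum_{i=1}^d2\cosh x_i-\Lambda,\qquad A_j(x)=\frac{\langle s^j,x^j\rangle}D\quad(1\le j\le J).
$$

Define $F_J=A_J$ and $F_j=\Phi(A_j,F_{j+1})$ for $j=J-1,\dots,-1$, and let $F=F_{-1}$. For $1\le r\le J$, let $F^{(r)}$ be obtained by starting the same recursion at $F_r=A_r$. It depends on $s$ only through $s^1,\dots,s^r$.

**Lemma C.1.**

1. $F$ is convex and $300J$-smooth in $\ell_\infty$, and $\|\nabla F\|_1\le2$.
2. $\min F=F(-s)=-1$.
3. Suppose that $|A_j(x)|\le\tau/2$ for all $j\ge r$, or that $\|x\|_\infty\ge\Lambda$. Then $\nabla F(x)=\nabla F^{(r)}(x)$ and $F(x)\ge-1/2$.

*Proof.* (1) Convexity follows by composition. Each $A_j$ satisfies $\|\nabla A_j\|_1\le2$ and $\nabla^2A_j[u,u]\le2$ for $\|u\|_\infty\le1$. Let $\omega$ be the value of $\psi'$ in link $j$. Then $\nabla F_j=(1-\omega)\nabla A_j+\omega\nabla F_{j+1}$, which gives the gradient bound. Moreover,

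$$
\begin{aligned}
\nabla^2F_j[u,u]&=(1-\omega)\nabla^2A_j[u,u]+\omega\nabla^2F_{j+1}[u,u]+\frac{\psi''}\tau\langle\nabla F_{j+1}-\nabla A_j,u\rangle^2\\
&\le(1-\omega)\Big(2+\frac{16}\tau\Big)+\omega\nabla^2F_{j+1}[u,u].
\end{aligned}
$$

By induction, $\nabla^2F[u,u]\le2+16/\tau\le300J$. Since the Hessian is positive semidefinite, this proves smoothness.

(2) By (5), $-1\le F\le\max_jA_j$. Also $A_j(-s)\le-1$ for every $j$.

(3) Consider the first case. If $r<J$, then (5) gives $F_{r+1}(x)-A_r(x)\le\tau$, so $\psi$ and $\psi'$ vanish in link $r$. Hence $F_r$ and $A_r$ have the same value and gradient at $x$, as they also do when $r=J$. This gives $\nabla F(x)=\nabla F^{(r)}(x)$. In addition, $F(x)\ge A_J(x)-3\tau(J+1)\ge-1/2$.

In the second case, $A_0(x)\ge2\|x\|_\infty-\Lambda\ge\|x\|_\infty\ge\max_{j\ge1}A_j(x)$. So $\psi$ and $\psi'$ vanish in link $0$ of both recursions, and $F(x)\ge A_0(x)-3\tau\ge0$. ∎

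*Proof of Theorem 2.* Use

$$
f(x)=\frac{LR^2}{300J}F(x/R),\qquad g(x;\xi)=N\xi\,\nabla f(x),\qquad\xi\sim\mathrm{Bernoulli}(1/N). \tag{6}
$$

Then $f$ is convex and $L$-smooth, is minimized at $-Rs$, and satisfies $\|\nabla f\|_1\le LR/(150J)$. Call a round *informative* if one of its tokens has $\xi=1$. Let $q=\min\{1,\max\{1/K,n_L/T\}\}$.

- If $q=1/K$, take $N=1$ and $J=K+1$. There is no noise.
- Otherwise $n_L\ge2$. Take $N=\min\{n_L-1,T\}$ and $J=\lceil4T/N\rceil$. Since $N<n_L$, we have $\nu(N)>LRN/T\ge2\|\nabla f\|_1$. Lemma A.1 gives (A2) and (A3).

In both cases $J\le10/q$. In both cases there are fewer than $J$ informative rounds with probability at least $3/4$, by Markov's inequality in the second.

Draw $s$ uniformly, and define a reference run with a counter $r$, initially zero. In an informative round, after the queries are chosen, replace $r$ by $\min\{r+1,J\}$ and answer with $F^{(r)}$ in place of $F$. In every other round, answer zero.

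Fix $j$ and one of the at most $T+1$ query or output points $x$ of this run. Condition on the tokens and on the algorithm's random seed. The event that $x$ is chosen while $r<j$ depends only on $s^1,\dots,s^{j-1}$, and so does $x$ on that event. Hoeffding's inequality gives

$$
\mathbb P\big(r<j,\ \|x/R\|_\infty<\Lambda,\ |A_j(x/R)|>\tau/2\big)\le2\exp\Big(-\frac{D\tau^2}{8\Lambda^2}\Big).
$$

For a suitable $D=\tilde{\mathcal O}(J^2)$, the union of these events over all points and all $j$ has probability at most $1/4$. Outside it, Lemma C.1(3) shows by induction on the rounds that the true and reference runs coincide.

Thus, with probability at least $1/2$, none of these events occurs and the final counter is below $J$. Then $F(\hat x/R)\ge-1/2$. The expected error is therefore at least
$$\frac{LR^2}{1200J}\ge2^{-14}LR^2q.$$
Some fixed $s$ attains at least this average. ∎

## D One Hard Problem for All Tunings of SCG

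The problem has three kinds of components, on disjoint coordinates. *Chains* penalize runs with few steps. A *clock* records the step number in the iterate. *Traps* read the clock and move their noise from one coordinate to the next, so that momentum cannot average it out.

Let $\mathcal D$ be the set of powers of two in $[1,T]$. There will be $\Gamma=1+|\mathcal D|+|\mathcal D|^2\le3\log_2^2(2T)$ components, each in $\mathcal P$. They use independent Bernoulli variables.

We average their objectives and their oracles. The result lies in $\mathcal P$, and its error is the average of the components' errors. Sign updates act coordinatewise and ignore the factor $1/\Gamma$, so we omit this factor until the end.

### D.1 Construction

**Chains.** For each $\hat K\in\mathcal D$, include the noiseless function (6) with $D=1$, $s=(1,\dots,1)$ and $J=2\hat K$.

**Clock.** The coordinates are $z\in\mathbb R^T$ and the objective is zero. With $\chi(t)=\min\{1,t_+\}$ and $\xi\sim\mathrm{Bernoulli}(1/(2T))$, the noise is
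$$\kappa\,(2T\xi-1)\big(1,\chi(z_1),\dots,\chi(z_{T-1})\big).$$
Choose $\kappa>0$ small enough for Lemma A.1 to apply.

**Traps.** There is one trap for each $(\hat b,P)\in\mathcal D^2$. Let $w_0\ge1$ be the least power of two with $\hat n:=\hat bw_0\ge n_M$. We define a block length $w$, a number of coordinates $Q$, and gates $\phi_0,\dots,\phi_{Q-1}$.

If $P\le w_0$, set $w=P$, $Q=1$ and $\phi_0\equiv1$.

If $P\ge2w_0$, set $w=w_0$, $Q=P/(2w)$ and $h=R\hat n/(4T)$. For $0\le t<T$, let
$$Z_t=\{z:\ z_j\ge2h\text{ for }j\le t-w+1,\quad z_j=0\text{ for }j>t\}.$$
Give step $t$ the color $i$ if $t\bmod P\in[2iw,2iw+w)$, and leave the other steps uncolored. With distances in $\ell_\infty$, set

$$\phi_i(z)=\Big(1-\frac1h\operatorname{dist}\Big(z,\bigcup_{t\text{ of color }i}Z_t\Big)\Big)_+.$$

If $t'\ge t+w$, then coordinate $t+1$ shows that

$$\operatorname{dist}(Z_t,Z_{t'})\ge2h. \tag{7}$$

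Steps of different colors are more than $w$ apart, so at most one gate is positive at any $z$. Hence $\|\phi(z)\|_1\le1$, and $\phi$ is $(2/h)$-Lipschitz from $\ell_\infty$ to $\ell_1$.

In both cases, put $N=2^{18}\hat bw$ and $c=2^{-10}\min\{\nu(\hat n),LR\}$. Define

$$\theta(y)=\begin{cases}R/2-y,&y\le0,\\ (R-y)_+^2/(2R),&y\ge0.\end{cases}$$

This function is convex and $(1/R)$-smooth, with $-1\le\theta'\le0$ and $\min\theta=\theta(R)=0$. The trap has coordinates $y\in\mathbb R^Q$, and its objective and noise are

$$\frac c{48Q}\sum_i\theta(y_i)\qquad\text{and}\qquad c\,(1-N\xi)\,\phi(z),\quad\xi\sim\mathrm{Bernoulli}(1/N).$$

The objective is $L$-smooth because $c\le LR$. Admissibility gives $\nu(N)\ge2^{-9}\nu(\hat bw)\ge2c$. When the gates are not constant, $\hat n\ge n_M$ gives
$$\frac{2c}h\le2^{-7}\,\frac{\nu(\hat n)T}{R\hat n}\le\frac M2.$$
Lemma A.1 now gives (A2) and (A3). The total dimension is $\mathcal O(T\log(2T))$.

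### D.2 Proof of Theorem 3

Fix $b,\alpha,\beta,\eta$, and write $\lambda=1-\alpha$.

**The chain.** Choose $\hat K\le K<2\hat K$. We claim that iterate $k$ of this chain is supported on its first $k$ coordinates. Indeed, $\partial_jA_0(x)=0$ when $x_j=0$. So by Lemma C.1(3), the gradient at such a point is supported on the first $k+1$ coordinates, and the claim follows by induction.

Since $K<J\le2K$, the last coordinate is still zero at step $K$. By Lemma C.1(3), the error is at least

$$\frac{LR^2}{600J}\ge\frac{LR^2b}{1200T}. \tag{8}$$

**Choice of the trap.** Let $H=\min\{K,1/\alpha\}$. Choose $\hat b\le b<2\hat b$, and let $P$ be the largest power of two not exceeding $\max\{1,H/3\}$. Then

$$P\le K,\qquad P-1\le K/3,\qquad\lambda^{P-1}\ge1/2,\qquad H\le6P\le12Qw. \tag{9}$$

We show that this trap has expected error at least $cR/384$.

If $\eta(1-(1-\beta)^K)\le R/2$, then every $y_{K,i}\le R/2$. Hence $\theta(y_{K,i})\ge R/8$, and the claim follows. Assume from now on that $\eta(1-(1-\beta)^K)>R/2$. Concavity of $k\mapsto1-(1-\beta)^k$ gives

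$$\eta\big(1-(1-\beta)^w\big)\ge\frac{Rw}{2K}\ge\frac{R\hat bw}{2T}. \tag{10}$$

**The clock.** With probability at least $1/2$, all Bernoulli variables of the clock are zero. Condition on this event, which is independent of the trap's variables. By induction, the stochastic gradient on $z_j$ is zero before step $j-1$ and negative from then on. Thus
$$z_{t,j}=\eta\big(1-(1-\beta)^{t-j+1}\big)\ \text{ for }j\le t,\qquad z_{t,j}=0\ \text{ for }j>t.$$

For nonconstant gates, (10) gives $z_t\in Z_t$. So $\phi_i(z_t)=1$ at steps of color $i$. By (7), $\phi_i(z_t)=0$ at steps that are at least $w$ away from that color. Consequently, for both kinds of trap:

> In any $P$ consecutive steps, $\phi_i(z_t)$ equals one at least $w$ times and is positive at most $3w$ times.

**The momentum usually has the wrong sign.** Fix $i$ and $P-1\le k<K$. Let $U_t\sim\mathrm{Bin}(b,1/N)$ count the trap's nonzero Bernoulli variables at step $t$, and set
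$$Y=\sum_{t\le k}\lambda^{k-t}\phi_i(z_t)U_t.$$
Using $\theta'\ge-1$, $\sum_{t\le k}\lambda^{k-t}\le H$ and (9), we obtain

$$
\frac{m_{k+1,i}}\alpha\ge-\frac{cH}{48Q}+\frac{cw}2-\frac{cN}bY\ge\frac{cw}4-\frac{cN}bY. \tag{11}
$$

Put $p=bw/N\le2^{-17}$. By (11), $m_{k+1,i}\le0$ requires $Y\ge p/4$.

The square root is subadditive, and $\sqrt{U_t}\le U_t$. Grouping the steps into periods, backward from $k$, gives

$$
\mathbb E\sqrt Y\le\frac bN\cdot3w\sum_{0\le j\le k/P}\lambda^{jP/2}\le3p\Big(1+\frac{2H}P\Big)\le39p.
$$

Here we used that the sum is at most both $1+K/P$ and $1+2/(\alpha P)$. Markov's inequality yields
$$\mathbb P(m_{k+1,i}\le0)\le78\sqrt p<0.22.$$

Suppose instead that $m_0=g_0$ and $\alpha\ge1/K$. The arguments for the chain and the clock are unchanged. The momentum weights now sum to $1=\alpha H$, and the additional noise term is nonnegative when $U_0=0$. So (11) holds outside an event of probability at most $2^{-17}$.

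For either initialization, $\mathbb P(m_{k+1,i}\le0)\le1/4$, and hence $\mathbb Ev_{k+1,i}\le-1/2$.

**Conclusion.** We have
$$y_{K,i}=\beta\eta\sum_{k<K}(1-\beta)^{K-1-k}v_{k+1,i}.$$
The weights are nondecreasing in $k$. The first $P-1\le K/3$ directions are at most $1$, and the remaining ones have mean at most $-1/2$. Hence $\mathbb Ey_{K,i}\le0$, and Jensen's inequality gives $\mathbb E\theta(y_{K,i})\ge R/2$. Removing the conditioning costs a factor of two, so the trap's expected error is at least $cR/192$. This proves the claim.

Since $\hat n\le2\max\{b,n_M\}$, admissibility gives
$$\frac{cR}{384}\ge2^{-20}\min\big\{R\,\nu(\max\{b,n_M\}),\,LR^2\big\}.$$
Adding (8) and dividing by $\Gamma$ proves the theorem. ∎

### D.3 Proof of Corollary 1

For $\nu(n)=\rho_1\sigma_\star n^{\delta-1/2}$ and finite $A$,
$$n_A=\Big\lceil\Big(\frac{\rho_1\sigma_\star T}{AR}\Big)^{2/(3-2\delta)}\Big\rceil.$$

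Take $b=n_L$, so that $w=1$ in Theorem 1 and $\nu(b)\le LRb/T$. For large $T$, the choice $\eta=R$ and $\ell=\log T$, with any fixed $\alpha$, gives error $\mathcal O(\alpha^{-1}\log T)\,LR^2n_L/T$.

By Theorem 2, every algorithm has worst-case error $\Omega(LR^2n_L/T)$. The same theorem shows that reaching this level up to logarithms requires $\tilde\Omega(T/n_L)$ rounds. ∎
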